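# Rank Sampling for Policy Choice: Exact Minimax Regret Exponents without a Known Horizon

Claude

*Autonomous unpublished manuscript*

**Abstract**

An experiment run in waves must select the best of $k$ treatments. Kasy and Sautmann proposed a design that gives the best treatment half of the sample, and claimed that no such design has faster-vanishing regret. That claim is known to be false, and this paper proves a replacement. For every $k$ and every $\beta\in[0,1)$, I consider designs that give the best treatment a limiting share of at least $\beta$, and find the largest fraction of the oracle regret exponent they can guarantee. For normal outcomes with a common variance the fraction is exactly $1/R_k(\beta)$. The constant comes from a finite recursion and equals $\log k/(1-\beta)+O(1)$ for fixed $\beta$. For binary outcomes with success rates in a known interval, the same constant is exact for a normal approximation to the oracle, and for the oracle itself as the interval shrinks to a point of $(0,1)$. The bound covers designs that know the number of waves, and it is attained by a design that does not.

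Keywords: Adaptive experiments, best-arm identification, large deviations

JEL Codes: C44, C90

# 1 Introduction

An agency that pilots several versions of a program wants to finish with the right version. It may also want many pilot participants to receive that version, and it often cannot say in advance how long the pilot will last. How fast can the expected loss from its final choice be made to fall?

Kasy and Sautmann (2019, 2021) address this question with modified Thompson sampling, later named exploration sampling. Proposition 1 of their 2019 paper makes three statements. The best treatment's share tends to $1/2$. The other shares tend to limits that equalize the decay rates of the posterior probabilities of being best. No design satisfying the first statement has faster-vanishing regret. Ariu et al. (2021) showed that the third statement fails for expected regret at fixed parameter values, and recovered it for a posterior-weighted criterion.

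I return to expected regret. The benchmark is the exponent of an oracle that knows the means and picks the best fixed assignment shares (Glynn and Juneja, 2004). A design is judged by the fraction of this exponent that it guarantees at every parameter value with a unique best treatment.

Theorem 1 gives the optimal fraction for every number of treatments and every required share $\beta$ for the best treatment. The case $\beta=1/2$ covers the designs compared by Kasy and Sautmann, and $\beta=0$ covers all designs. The answer is exact for normal outcomes with a common variance. For binary outcomes with success rates in a known interval, it is exact up to the ratio of the extreme variances on that interval. The optimum is attained by *rank sampling*, which allocates units according to the ranking of the most recent batch means. Like modified Thompson sampling, it never uses the number of waves. Knowing the horizon therefore does not improve the optimal constant.

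The logarithmic cost of not knowing the means goes back to Audibert et al. (2010) and Carpentier and Locatelli (2016). Degenne (2023) formalized the loss relative to the oracle. Goldberger (2026) proved that the loss factor is at least $1+\sum_{j=3}^k(1+\sqrt{j-1})^{-2}$. Khair and Komiyama (2026) give related explicit bounds in a study of successive rejects, and Li and Wan (2026) study the limits of tracking the oracle's shares. Closest to this paper, the preprint arXiv:2612.46213 finds the exact fixed-budget constant against the oracle for three normal arms, and exact constants for all $k$ against a different, two-arm benchmark. The value for $k=3$ and $\beta=0$ is therefore not new. Komiyama et al. (2022) characterize minimax exponents by an infinite-dimensional problem and attain them arbitrarily closely with a known horizon. They leave a tractable optimal algorithm as an open question. Komiyama et al. (2025) give a horizon-free design that is optimal up to a constant factor.

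Three ingredients are borrowed. Rank-dependent sample sizes come from successive rejects (Audibert et al., 2010). Observing a batch before charging it to the allocation comes from the delayed tracking of Komiyama et al. (2022). The impossibility proof sharpens Goldberger's construction with widely separated gaps. The main new step is Lemma 1, which shows that changes in the ranking during the experiment cost nothing.

Section 2 sets up the problem, Section 3 defines rank sampling, Section 4 analyzes it, and Section 5 concludes. Proofs are in the appendix.

# 2 Setup

**Treatments and outcomes.** There are $k\ge2$ treatments of equal cost and $T$ waves of $N$ units, so the sample size is $M=NT$. Each unit assigned to treatment $d$ yields an independent outcome with mean $\theta^d\in I$. I consider two models.

- *Binary outcomes.* Here $I\subseteq[0,1]$ is a known closed interval of positive length, and the variance function is $v(y)=y(1-y)$.
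- *Normal outcomes.* Here $I=\mathbb R$, and $v(y)=\sigma^2$ is common to all treatments.

Let $\underline v$ and $\bar v$ be the minimum and maximum of $v$ on $I$. The Kullback–Leibler divergence is $\mathrm{kl}(x,y)=\int_x^y (u-x)/v(u)\,du$, so

$$\frac{(x-y)^2}{2\bar v}\le \mathrm{kl}(x,y)\le\frac{(x-y)^2}{2\underline v}\qquad(x,y\in I).\tag{2.1}$$

Let $\Theta$ be the set of $\theta\in I^k$ with a unique best treatment $d^*=d^*(\theta)$.

**Designs and regret.** A design specifies, for each $T$, an adaptive assignment rule and a final choice $\hat d$. Both may be randomized and may depend on $T$. Its regret exponent is

$$\Gamma(\theta)=\liminf_{T\to\infty}-\frac1M\log \mathbb E_\theta\big[\theta^{d^*}-\theta^{\hat d}\big].$$

Let $m_T^d$ count the units assigned to $d$. The class $\mathcal A_\beta$ consists of the designs with $\liminf_T\mathbb E_\theta[m_T^{d^*}]/M\ge\beta$ for all $\theta\in\Theta$.

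**The oracle.** Fixed shares $s$, followed by choice of the highest sample mean, achieve at best the exponent

$$\Gamma^*(\theta)=\sup_{s}\min_{d\ne d^*}\inf_y\big\{s_{d^*}\mathrm{kl}(y,\theta^{d^*})+s_d\,\mathrm{kl}(y,\theta^d)\big\}$$

(Glynn and Juneja, 2004). For a vector $D=(D_1,\dots,D_n)$ of positive gaps, define $g(D)>0$ by

$$g(D)^2=\max_{s_0+\dots+s_n=1,\ s>0}\ \min_{1\le i\le n}\frac{D_i^2}{1/s_0+1/s_i}.$$

Write $g(\theta)$ for $g$ evaluated at the gaps $\theta^{d^*}-\theta^d$, $d\ne d^*$. By (2.1),

$$\frac{g(\theta)^2}{2\bar v}\le\Gamma^*(\theta)\le\frac{g(\theta)^2}{2\underline v}.\tag{2.2}$$

Both bounds are equalities for normal outcomes. They also hold with $I$ replaced by any subinterval containing all the means.

# 3 Rank sampling

**The weights.** Given $w_1\ge1/2$, define for $j=2,\dots,k$

$$w_j=\max_{z\in[0,\infty)^{j-1}}\Big\{g(1+z_1,\dots,1+z_{j-1})^2-\sum_{i<j}w_iz_i^2\Big\},\tag{3.1}$$

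and put $R=w_1+\dots+w_k$. Let $c_j=(1+\sqrt{j-1})^2$. Lemma 3 in the appendix shows that the weights are nonincreasing in $j$ and continuous in $w_1$, and that

$$\frac1{c_j}\le w_j\le\frac{j}{(j-1)c_j}\qquad(j\ge2).\tag{3.2}$$

Choose $w_1=1/2$ if this gives $w_1/R\ge\beta$. Otherwise choose $w_1>1/2$ with $w_1/R=\beta$, which is possible because $w_1/R\to1$ as $w_1\to\infty$. Call the resulting total $R_k(\beta)$. Theorem 1 implies that it does not depend on which solution is chosen.

**Assignment.** The $i$-th *block* of a treatment consists of $i$ consecutive waves assigned entirely to it. Block means are truncated to $I$. When a block of treatment $d$ ends, set $x^d$ to its mean, and set the *credit* of $d$ to its number of units.

Run the first block of each treatment. Then repeat the following steps.

1. Rank the treatments by $x^d$, with rank 1 the highest and ties broken by index.
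2. Run an auxiliary clock, during which the treatment of rank $j$ loses credit at rate $w_j$. Stop the clock as soon as some credit is zero.
3. Run the next block of a treatment with zero credit.

**Policy choice.** The experiment may be stopped after any wave $T\ge k$. Suppose completed block $l$ has treatment $d_l$, size $n_l$ and truncated mean $x_l$. Define

$$S(\mu)=\sum_l n_l(x_l-\mu^{d_l})^2,\qquad L^d=\inf\Big\{\frac{S(\mu)}{g(\mu)^2}:\ \mu\in\mathbb R^k\text{ has unique best treatment }d\Big\}.$$

Choose a treatment $\hat d$ that minimizes $L^d$.

# 4 Analysis of rank sampling

**Preview.** I first explain where the weights come from and why attaining the resulting bound needs an additional argument. I then state the theorem and outline its proof.

## 4.1 Motivation for the weights

Suppose the means are ordered and each gap is far larger than the one above it. At a suitable scale the top $j$ treatments look tied and the rest are irrelevant. The data must then rule out alternatives that raise treatment $j$ by one unit and lower each treatment $i<j$ by $z_i$. The evidence against such an alternative is proportional to $w_j+\sum_{i<j}w_iz_i^2$, and its oracle exponent is proportional to $g(1+z)^2$. Equation (3.1) gives treatment $j$ just enough weight to meet the benchmark for every $z$.

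This reasoning concerns a ranking that never changes. Regret exponents also depend on rare histories in which one treatment leads for a while and another overtakes it. To handle these, take $x\in\mathbb R^k$ with any consistent ranking, and define the surplus of evidence against $\mu$ by

$$X_x(\mu)=\sum_d w_{\mathrm{rank}(d)}(x^d-\mu^d)^2-g(\mu)^2 .$$

**Lemma 1** *Let the weights satisfy (3.1) with $w_1\ge1/2$. Suppose $\mu,\nu\in\mathbb R^k$ have unique and different best treatments. Then there is an $\alpha\in(0,1)$, not depending on $x$ or the ranking, such that*

$$\alpha X_x(\mu)+(1-\alpha)X_x(\nu)\ge0\quad\text{for all }x\in\mathbb R^k.\tag{4.1}$$

Since $\alpha$ is fixed, (4.1) can be integrated along any history. At every moment, at least one of any two conflicting hypotheses has accumulated a nonnegative surplus of evidence against it.

## 4.2 The large sample behavior of rank sampling

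**Theorem 1** *Consider either model of Section 2. Fix $k\ge2$, $N\ge1$ and $\beta\in[0,1)$, and let $R=R_k(\beta)$. Statements 1–3 hold for rank sampling at every $\theta\in\Theta$.*

1. *The share of the best treatment converges almost surely to $w_1/R\ge\beta$. The limit equals $\beta$ whenever $\beta\ge1/(2R_k(0))$, and in particular for $\beta=1/2$.*
2. *The share of the treatment with the $j$-th largest mean converges almost surely to $w_j/R$, provided that mean is not tied with another.*
3. *For every $T\ge k$,*
$$P_\theta(\hat d\ne d^*)\le(4T)^{\sqrt{kT/2}}\exp\Big\{-\Big(1-\frac{3k}{\sqrt T}\Big)\frac{M\,g(\theta)^2}{2\bar vR}\Big\}.$$
*Hence $\Gamma(\theta)\ge g(\theta)^2/(2\bar vR)$.*
4. *Every design in $\mathcal A_\beta$ satisfies, for every $\theta_0$ in the interior of $I$,*
$$\liminf_{\theta\to(\theta_0,\dots,\theta_0),\ \theta\in\Theta}\ \frac{\Gamma(\theta)}{\Gamma^*(\theta)}\le\frac1R.$$

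*Consequently rank sampling attains*

$$\max_{\mathcal A_\beta}\ \inf_{\theta\in\Theta}\ \frac{\Gamma(\theta)}{g(\theta)^2/(2\bar v)}=\frac1{R_k(\beta)}.\tag{4.2}$$

The proof is in Appendix A.3. Statements 1 and 2 hold because the blocks grow, so the ranking is eventually correct. Statement 3 combines Lemma 1 with a tail bound for $S(\theta)$. Statement 4 makes the argument of Section 4.1 rigorous and uses linear programming duality to show that no other weights do better.

**The size of the constant.** For normal outcomes the denominator in (4.2) is $\Gamma^*(\theta)$. For binary outcomes with $\underline v>0$, the best guaranteed fraction of $\Gamma^*$ lies between $\underline v/(\bar vR)$ and $1/R$. These differ by four percent when $I=[0.4,0.6]$. The variance factor cannot be dropped in general, since no design matches the oracle everywhere even with two binary arms (Degenne, 2023).

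By (3.2), $\sum_{j\ge2}w_j=\log k+O(1)$, and so $R_k(\beta)=\log k/(1-\beta)+O(1)$ for fixed $\beta$. Giving half the sample to the best treatment thus costs a factor approaching two when $k$ is large. It costs little when $k$ is small. The ranges below follow from the bounds (A.3) in the appendix.

| $k$ | Goldberger's lower bound | $R_k(0)$ | $R_k(1/2)$ |
|---|---|---|---|
| 3 | 1.172 | $(1+\sqrt2)/2\approx1.207$ | 1.24–1.25 |
| 4 | 1.306 | 1.35–1.37 | 1.46–1.48 |
| 5 | 1.417 | 1.47–1.49 | 1.65–1.69 |

**Comparison with modified Thompson sampling.** Statement 2 does not equalize posterior decay rates, and for $k\ge3$ this is necessary. Equalization sends the third-best treatment's share to zero as the gap between the top two becomes negligible relative to its own gap. Inequality (A.11), with $j=3$ and $z=0$, shows that a design with such shares guarantees no positive fraction of the oracle exponent.

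# 5 Conclusion

The regret claim of Kasy and Sautmann can be replaced by a sharp minimax statement. It holds for any number of treatments and any required share for the best one, and a design that does not know the horizon attains it. The optimality concerns the worst-case ratio (4.2), not each parameter value separately. It is also asymptotic, because the prefactor in statement 3 is large at moderate sample sizes. The proof relies on the policy choice of Section 3 and does not cover choosing the highest posterior mean.

# A Supplementary Appendix

Throughout, $\chi_j=c_j/(j-1)$.

## A.1 The benchmark and the weights

**Lemma 2** *Let $D\in(0,\infty)^{j-1}$ have mean $\bar D$. Then*

$$g(D)^{-2}\ge\chi_j\sum_iD_i^{-2}\ge c_j/\bar D^2,\tag{A.1}$$

*with equality for equal gaps, and*

$$g(D)^{-2}\ge4D_1^{-2}+\sum_{i>1}D_i^{-2}.\tag{A.2}$$

*Deleting a gap increases $g$, and has the same effect as sending that gap to infinity.*

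**Proof:** Put $t_i=D_i^{-2}$. Rescaling the shares shows that $g^{-2}$ is the minimum of $u+\sum_iu_i$ over positive $u,u_i$ with $1/u+1/u_i\le1/t_i$. Thus

$$g(D)^{-2}=h(t):=\min_{u>\max t_i}\Big\{u+\sum_i\Big(t_i+\frac{t_i^2}{u-t_i}\Big)\Big\}.$$

The expression in braces is jointly convex. So $h$ is convex, symmetric and homogeneous of degree one. The minimizer $u$ is unique, and $\partial_ih=u^2/(u-t_i)^2$.

Direct minimization gives $h(1,\dots,1)=c_j$. Averaging over permutations and applying Jensen's inequality gives (A.1). Dropping the fractions with $i>1$ gives (A.2). The last claim is read off the formula for $h$. □

**Lemma 3** *Let $w_1\ge1/2$ and $j\ge2$.*

*(a) The weights are nonincreasing, are continuous in $w_1$, and satisfy $1/w_1+1/w_2=4$. They obey (3.2) and*

$$c_j-\frac1{(j-1)^2}\sum_{i<j}\frac1{w_i}\ \le\ \frac1{w_j}\ \le\ c_j-\frac1{\sum_{i<j}w_i}.\tag{A.3}$$

*In particular $w_3\le1/(c_3-1)<0.2072$.*

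*(b) A maximizer in (3.1) satisfies $0<z_1\le\dots\le z_{j-1}\le1/(j-1)$. If $w_1=1/2$ and $j\ge3$, then $z_1=z_2$.*

*(c) If $y\in\mathbb R^j$ and $0<D_i\le y_i+y_j$ for all $i<j$, then*

$$g(D)^{-2}\ge\Big(\sum_{i\le j}w_iy_i^2\Big)^{-1}+\chi_j\big(D_1^{-2}-(y_1+y_j)^{-2}\big).\tag{A.4}$$

*In particular $g(D)^2\le\sum_{i\le j}w_iy_i^2$.*

**Proof:** (a) We have $g(1+z)\le(1+z_1)/2$. So the maximum in (3.1) is attained whenever $w_1>1/4$ and the other earlier weights are positive. On that open set it is a finite convex function of the earlier weights, hence continuous.

Direct calculation gives $w_2=1/(4-1/w_1)\le w_1$. Deleting the last gap gives $w_j\le w_{j-1}$ for $j\ge3$.

Restricting (3.1) to equal $z_i$ gives the right side of (A.3). Denote the left side by $\varsigma$, and assume $\varsigma>0$, as there is otherwise nothing to prove. By (A.1) and Cauchy–Schwarz,

$$g(1+z)^2\le(1+\bar z)^2/c_j\le1/\varsigma+\sum_{i<j}w_iz_i^2 .$$

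This proves the left side. Using $1/w_i\le1/w_j$ in (A.3) gives (3.2).

(b) The partial derivatives of $g$ are positive, so a maximizer is interior. Let $g_*$ and $h_i$ be the values of $g$ and $\partial_ih$ there. The first-order conditions are

$$w_iz_i=g_*^4\,h_i\,(1+z_i)^{-3}.$$

Across $i$, both $h_i$ and the right side are decreasing functions of $z_i$. Hence $w_i\ge w_l$ implies $z_i\le z_l$, $w_iz_i\ge w_lz_l$ and $h_i\ge h_l$.

Euler's identity gives $\sum_iw_iz_i(1+z_i)=g_*^2$, and therefore $\sum_iw_iz_i=w_j$. The last term of this sum is the smallest, so $z_{j-1}\le w_j/((j-1)w_{j-1})\le1/(j-1)$.

(c) By convexity and homogeneity, $g(D)^{-2}\ge\sum_ih_iD_i^{-2}$ for all $D$, with equality at $D=1+z$. Since $h_1$ is the largest coefficient, (A.1) at that point gives $h_1\ge\chi_j$.

Put $\pi_i=w_iz_i/g_*$ and $D_i'=y_i+y_j$. The first-order conditions give $\sum_i(\pi_i^2h_i)^{1/3}=1$. Hölder's inequality then yields $\sum_ih_iD_i'^{-2}\ge(\sum_i\pi_iD_i')^{-2}$. Since $g_*^2=w_j+\sum_iw_iz_i^2$, Cauchy–Schwarz gives

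$$\sum_i\pi_iD_i'=\frac{w_jy_j+\sum_{i<j}w_iz_iy_i}{g_*}\le\Big(\sum_{i\le j}w_iy_i^2\Big)^{1/2}.$$

Finally, $\sum_ih_iD_i^{-2}\ge\sum_ih_iD_i'^{-2}+\chi_j(D_1^{-2}-D_1'^{-2})$. □

## A.2 Proof of Lemma 1

Let $p$ be best under $\mu$ and $q$ best under $\nu$. Put

$$D=\mu^p-\mu^q,\qquad E=\nu^q-\nu^p,\qquad a=\mu^p-\nu^p,\qquad b=\nu^q-\mu^q.$$

Rescale so that $D+E=a+b=1$. Let $G=g(\mu)\le D/2$ and $H=g(\nu)\le E/2$. Write $X=X_x$, and let $\|\cdot\|$ be the Euclidean norm weighted by $w_{\mathrm{rank}(d)}$.

**1. Choice of $\alpha$ and reductions.** Let $b_0=1/(2\sqrt{w_1})$.

- In the *balanced case*, $\max(a,b)<b_0$, take $\alpha=E$.
- In the *unbalanced case*, label the hypotheses so that $b\ge b_0$, and take $\alpha=4H^2/E\le E$.

In both cases $G^2/(1-\alpha)+H^2/\alpha\le1/4$. Also

$$\alpha\|x-\mu\|^2+(1-\alpha)\|x-\nu\|^2\ge\alpha(1-\alpha)\|\mu-\nu\|^2 .$$

So (4.1) holds whenever $\|\mu-\nu\|^2\ge1/4$. This is true when $p$ and $q$ occupy the top two ranks, because $1/w_1+1/w_2=4$. It is also true in the unbalanced case when $q$ has rank 1, because $w_1b^2\ge1/4$.

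Suppose $q$ has rank $r\ge2$. Apply Lemma 3(c) to the gaps between $q$ and the higher-ranked treatments, with

$$y_r=\nu^q-x^q,\qquad y_i=x^d-\nu^d\ \text{ for the treatment $d$ of rank }i<r.\tag{A.5}$$

This gives $X(\nu)\ge0$. Likewise $X(\mu)\ge0$ unless $p$ has rank 1. So (4.1) holds when neither $p$ nor $q$ has rank 1.

The balanced case is symmetric in the two hypotheses. In both cases it therefore remains to treat $p$ of rank 1 and $q$ of rank $r\ge3$. Translate so that $x^q=0$, and let $\delta=x^p\ge0$. Call the treatments of ranks $2,\dots,r-1$ the *middle* treatments. They have $0\le x^d\le\delta$. Write

$$w=w_r,\quad c=c_r,\quad\chi=\chi_r,\quad n=r-1,\quad\ell=r-2,\quad\Sigma=\sum_{i=2}^{r-1}1/w_i .$$

**2. The balanced case follows from one inequality.** Here $b_0>1/2$, so $t:=w_1-1/2$ lies in $[0,1/2)$. Also $a>1-b_0>0.29$. The function $w_1a^2+w(1-a)$ increases on this range, so

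$$w_1a^2+wb\ge\big(\sqrt{w_1}-\tfrac12\big)^2+\frac{w}{2\sqrt{w_1}}\ge C:=C_0+0.146\,t,\qquad C_0:=0.04289+0.7071\,w.$$

The second inequality uses the tangent at $w_1=1/2$ of a function convex in $w_1$, with $w<0.2072$ held fixed.

For $\theta\in\{\mu,\nu\}$, let $\Omega$ be the contribution of the middle treatments to $\|x-\theta\|^2$. Steps 3 and 4 show that

$$g(\theta)^2\le\Omega+C(\theta^p-\theta^q)^2+w\,\theta^p\theta^q.\tag{A.6}$$

Given this, $X(\theta)\ge w_1(x^p-\theta^p)^2+w\theta^q(\theta^q-\theta^p)-C(\theta^p-\theta^q)^2$. Hence

$$EX(\mu)+DX(\nu)\ge DE\,(w_1a^2+wb-C)\ge0,$$

which is (4.1).

To prove (A.6), rescale so that $|\theta^p-\theta^q|=1$, and let $s=\max(\theta^p,\theta^q)$. The claim becomes

$$g(\theta)^2\le\Omega+U(s),\qquad U(s):=C+w(s^2-s)=(C-w/4)+w(s-\tfrac12)^2 .$$

One gap of $\theta$ equals 1. The gap to a middle treatment $d$ is at most $s+x^d-\theta^d$.

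**3. Inequality (A.6) for $r=3,4$.** The mean $\bar D$ of the middle gaps is at most $s+\sqrt{\Sigma\Omega}/\ell$. By (A.1), $g(\theta)^{-2}\ge\chi(1+\ell/\bar D^2)$. For any $\lambda\in(0,1)$, Hölder's inequality then gives $g(\theta)\le\pi_0+\pi_1\bar D$ whenever

$$\pi_0\ge\lambda^{3/2}/\sqrt\chi,\qquad\pi_1\ge(1-\lambda)^{3/2}/\sqrt{\ell\chi}.$$

By Cauchy–Schwarz, $g(\theta)^2\le F\cdot(\Omega+U(s))$, where

$$F=\frac{(\pi_0+\pi_1/2)^2}{C-w/4}+\pi_1^2\Big(\frac1w+\frac\Sigma{\ell^2}\Big).$$

Lemma 3(a) gives $1/w_2\le2+4t$, $1/w_3\le4.8285+t$ and $1/w_4\le6.636+t$. These yield the following choices and bounds.

| $r$ | $\lambda$ | $\pi_0$ | $\pi_1$ | $C-w/4\ge$ | $1/w+\Sigma/\ell^2\le$ |
|---|---|---|---|---|---|
| 3 | 0.5 | 0.2072 | 0.2072 | $0.1375+t/10$ | $6.83+5t$ |
| 4 | 0.42 | 0.1726 | 0.1981 | $0.1117+t/10$ | $8.35+5t$ |

In each row the resulting bound on $F$ is convex in $t$. It is below $0.996$ at $t=0$ and below $0.92$ at $t=1/2$. So $F<1$.

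**4. Inequality (A.6) for $r\ge5$.** Since $w_1<1$, we have $w_1+w_2\le4/3$. Then (A.3) gives $1/w_3\le5.08$ and $1/w_4\le6.82$, so $\sum_{i\le4}1/w_i\le16$. For $j\ge5$ we have $1/w_j\le c_j\le2j-1$. Hence $\sum_{i<r}1/w_i\le n^2$, and (A.3) gives

$$w\le\frac1{c-1}\le\frac18,\qquad\chi\ge1+\frac{10}{c-1}\ge1+10w.$$

The first bound on $\chi$ is equivalent to $(2\sqrt n-1)(\sqrt n-2)\ge0$.

*Suppose $s\le1$.* For any $s'\ge s$, apply Lemma 3(c) with $y_r=s'$, $y_1=1-s'$ and the middle entries $x^d-\theta^d$. This gives

$$g(\theta)^2\le\Omega+ws'^2+w_1(1-s')^2.$$

At $s'=s_0:=w_1/(w_1+w)$, the last two terms sum to

$$\frac{ww_1}{w+w_1}\le\frac w{1+2w}+0.04\,t\le C-\frac w4 .$$

The last step holds because $w/(1+2w)-0.4571w$ increases on $[0,1/8]$ and is below $0.04289$ at $1/8$. This settles $s\le s_0$.

For $s\in[s_0,1]$ take $s'=s$. The function $ws^2+w_1(1-s)^2-U(s)$ is convex. It is nonpositive at $s_0$, and it equals $w-C<0$ at $1$. So it is nonpositive throughout.

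*Suppose $s>1$.* Assume for contradiction that $g(\theta)^2>\Omega+U_0$, where $U_0=C_0+w(s^2-s)\le U(s)$. Inequality (A.4) with $y_r=s$ and $y_1=0$ gives

$$0<\chi(1-s^{-2})<\frac1{\Omega+U_0}-\frac1{\Omega+ws^2}.$$

Thus $U_0<ws^2$, and the right side is largest at $\Omega=0$. Therefore $\chi U_0(s^2-1)<s-C_0/w$.

Put $e=s-1>0$. Since $e^3\ge e^2/2-e/16$,

$$U_0(s^2-1)\ge(2C_0-3w/16)\,e+(C_0+3.5w)\,e^2 .$$

It follows that $\kappa_2e^2-\kappa_1e+\kappa_0<0$, where

$$\kappa_2=(1+10w)(C_0+3.5w),\qquad\kappa_1=1-(1+10w)(2C_0-3w/16),\qquad\kappa_0=\frac{C_0-w}w .$$

The tangent bounds $w^2\ge0.14w-0.0049$ and $1/w\ge24-144w$ give

$$\kappa_1\le0.975-3.8w,\qquad4\kappa_0\kappa_2\ge4(5.66+35.9w)(0.04289-0.2929w).$$

The last expression is concave in $w$. It exceeds the convex function $(0.975-3.8w)^2$ at $w=0$, where $0.971>0.951$, and at $w=1/8$, where $0.254>0.25$. So it does on all of $[0,1/8]$. The quadratic in $e$ is therefore nonnegative for $e>0$, a contradiction. This completes the balanced case.

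**5. Two estimates for the unbalanced case.** Put

$$Z=\|x-\nu\|^2/H^2-1\ge0,\qquad\gamma=1-4H^2/E^2\ge0,\qquad\xi=\delta/E.$$

After division by $\alpha=4H^2/E$, inequality (4.1) reads

$$-X(\mu)\le\tfrac14Z\,(DE+\gamma E^2).\tag{A.7}$$

Choose $u_1\ge1/w_1$ and $u_r\ge1/w$, and let $\rho=1/(u_1+u_r)$. In (A.5) we have $y_1+y_r=E+\delta$, so $\|x-\nu\|^2\ge\rho(E+\delta)^2$. Multiplying (A.4) by $\|x-\nu\|^2$ gives the first estimate,

$$Z\ge\chi\rho\,\xi(2+\xi).\tag{A.8}$$

For the second, fix $\phi\in[0,1]$ and define

$$e_p=\mu^p-x^p+u_1\rho\phi\delta,\qquad e_q=x^q-\mu^q+u_r\rho\phi\delta,\qquad Q=\frac{e_p^2}{u_1}+\frac{e_q^2}{u_r}+\Omega,$$

where $\Omega$ is the middle part of $\|x-\mu\|^2$. Let $\psi=\rho(u_1+u_r/n)$ and $J=u_1+(u_r+\Sigma)/n^2$. Then

$$\|x-\mu\|^2+2\rho\phi\delta D\ge Q+\rho(2\phi-\phi^2)\delta^2,\qquad\sqrt c\,G\le(1-\psi\phi)\delta+\sqrt{JQ}.\tag{A.9}$$

The first inequality follows by completing squares, using $D=\delta+(\mu^p-x^p)+(x^q-\mu^q)$. For the second, (A.1) bounds $\sqrt c\,G$ by the mean gap of $\mu$ to the treatments of ranks $2,\dots,r$. That mean is at most

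$$(1-\psi\phi)\delta+e_p+\frac1n\Big(e_q+\sum_{d\text{ middle}}(x^d-\mu^d)\Big),$$

and Cauchy–Schwarz applies.

**6. The unbalanced case with $r=3$.** Take $u_1=1/w_1\in(0,2]$, $u_r=c-u_1/2$ and $\phi=\chi/4$. The choice of $u_r$ is allowed by (A.3), since $1/(w_1+w_2)=u_1(4-u_1)/4\ge u_1/2$. With $\Sigma=4-u_1$,

$$\frac{(1-\psi\phi)^2}{\rho(2\phi-\phi^2)}+J=\frac{\big((1-\phi)u_1+(1-\phi/2)u_r\big)^2}{(u_1+u_r)(2\phi-\phi^2)}+u_1+\frac{u_r+4-u_1}4 .$$

This is convex in $u_1$. It is below $5.01$ at $u_1=0$ and below $5.78$ at $u_1=2$. Hence it is below $c=3+2\sqrt2$.

Cauchy–Schwarz and (A.9) now give $G^2\le Q+\rho(2\phi-\phi^2)\delta^2$, and so $-X(\mu)\le\chi\rho\delta D/2$. By (A.8) this is at most $ZDE/4$, which proves (A.7).

**7. The unbalanced case with $r\ge4$.** Take $u_1=2$ and $u_r=c$, so that $\rho=1/(c+2)$ and $\psi=\rho(2+\chi)$. Let $\Delta=0.92$ for $r=4$ and $\Delta=1$ for $r\ge5$. Put $K=\rho+\psi^2/\Delta$ and $\vartheta=\ell/(c+\Sigma/\ell^2)$. Step 8 verifies that

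$$\frac{(1-\psi)^2}\rho+J+\Delta\le c,\qquad\frac K{\rho\vartheta}\le1.1\chi^3,\qquad\frac\chi\rho\ge19.\tag{A.10}$$

Write $1-\psi\phi=(1-\psi)+\psi(1-\phi)$. Cauchy–Schwarz and the first part of (A.10) give $G^2\le\rho\delta^2+\psi^2(1-\phi)^2\delta^2/\Delta+Q$. Combined with (A.9),

$$-X(\mu)\le2\rho\phi\delta D+K(1-\phi)^2\delta^2\qquad\text{for all }\phi\in[0,1].$$

If $Z\ge8\rho\xi$, which includes the case $\delta=0$, then $\phi=1$ proves (A.7).

Otherwise take $\phi=Z/(8\rho\xi)\in(0,1)$. Then $2\rho\phi\delta D=ZDE/4$, and it remains to show that $K(1-\phi)^2\le2\rho\phi\gamma/\xi$.

By (A.5) and Cauchy–Schwarz, the mean middle gap of $\nu$ is at most $(c+\Sigma/\ell^2)^{1/2}\|x-\nu\|$. So (A.2) gives $\gamma\ge\vartheta/(1+Z)$.

Let $\zeta=\chi/\phi$. Inequality (A.8) says $8\phi\ge\chi(2+\xi)$. Hence $\zeta<4$ and

$$\frac\xi{2\phi}\le\frac{4-\zeta}\chi,\qquad Z=16\rho\phi^2\frac{\xi}{2\phi}\le\frac{16}{19}\phi^2(4-\zeta).$$

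Using $\chi=\zeta\phi$, and maximizing over $\phi\in[0,1]$ and $\zeta\in[0,4]$ term by term,

$$\begin{aligned}\frac{K(1-\phi)^2\xi}{2\rho\phi\gamma}&\le1.1\Big[\phi^2(1-\phi)^2\,\zeta^2(4-\zeta)+\frac{16}{19}\,\phi^4(1-\phi)^2\,\zeta^2(4-\zeta)^2\Big]\\&\le1.1\Big[\frac1{16}\cdot\frac{256}{27}+\frac{16}{19}\cdot\frac{16}{729}\cdot16\Big]<0.98 .\end{aligned}$$

This proves (A.7).

**8. Verification of (A.10).** We have $\chi/\rho\ge c^2/n+2$. The ratio $c^2/n$ increases in $n$ and exceeds $18$ at $n=3$. This gives the third inequality. For the other two, use $\Sigma\le4+c_3+\dots+c_n$ and $1-\psi=\rho c\ell/n$.

For $n=3$ we have $\Sigma\le9.83$, $(1-\psi)^2/\rho<2.617$ and $J<3.922$, while $c>7.464$. Also $K/\rho<3.32$ and $\vartheta>0.201$, while $1.1\chi^3>16.9$. Both inequalities follow.

For $n\ge4$ we have $\Sigma\le n^2+1.3\le2\ell^2$. Since $c-2=\ell+2\sqrt n$, the first inequality reduces to

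$$4\ell(\sqrt n-1)\ge5.3+\frac{4\ell^2}{c+2}.$$

This holds because $\sqrt n\ge2$, $c+2\ge\ell+8$ and $4\ell-4\ell^2/(\ell+8)=32\ell/(\ell+8)>8$.

Next, $\vartheta\ge\ell\rho$ gives $K/(\rho\vartheta)\le\chi+(\chi+2)(\chi+3)/\ell$. This is at most $\chi^3$ if

$$\ell(\chi-1)\ge\frac{(\chi+2)(\chi+3)}{\chi(\chi+1)}.$$

The left side equals $(1-1/n)(2\sqrt n+1)$ and increases in $n$. The right side decreases in $\chi$. For $4\le n\le9$ the left side is at least $3.75$, and $\chi\ge16/9$ makes the right side at most $3.66$. For $n\ge9$ the left side exceeds $6$, and the right side is at most $6$. □

## A.3 Proof of Theorem 1

Let $\tau$ be the total time on the auxiliary clock when the first block not completed by wave $T$ is selected. If treatment $d$ has completed $i_d$ blocks, then $\sum_di_d^2\le2T$. So at most $\sqrt{2kT}$ blocks are complete, and each has at most $\sqrt{2T}$ waves. The unfinished block has also run for at most $\sqrt{2T}$ waves. Credit is spent at total rate $R$, and each treatment holds at most one block's worth. Therefore

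$$M-(k+1)N\sqrt{2T}\le R\tau\le M .$$

**1. The shares converge.** Each treatment spends credit at rate at least $w_k>0$, and $\tau\to\infty$. So each treatment receives infinitely many blocks. Its $i$-th block has $iN$ units. Chernoff's bound and the Borel–Cantelli lemma give $x^d\to\theta^d$ almost surely.

A treatment whose mean is the $j$-th largest and is untied thus eventually keeps rank $j$. For that treatment, $m_T^d=w_j\tau+O(\sqrt T)$. This proves statements 1 and 2, given the choice of $w_1$ and the fact that $R_k(0)\ge1$. By bounded convergence, rank sampling belongs to $\mathcal A_\beta$.

**2. A wrong choice requires a large sum of squares.** Let $x(u)$ be the vector of latest block means at clock time $u$. No block spends more credit than its size. So for every $\mu$ with a unique best treatment,

$$S(\mu)-\tau g(\mu)^2\ge\int_0^\tau X_{x(u)}(\mu)\,du .$$

By Lemma 1, the left side cannot be negative for two vectors with different best treatments. Hence at most one $d$ has $L^d<\tau$, and such a $d$ is chosen. It follows that $\hat d\ne d^*$ implies $S(\theta)\ge\tau g(\theta)^2$.

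**3. A large sum of squares is unlikely.** Let the design run indefinitely, and put $V_l=n_l(x_l-\theta^{d_l})^2/(2\bar v)$. Truncation moves a block mean toward $\theta^{d_l}$. So by (2.1), $V_l$ is at most $n_l$ times the divergence of the untruncated mean from $\theta^{d_l}$.

The treatment and size of block $l$ are determined by earlier blocks. Conditional on those, Chernoff's bound gives $P(V_l>y)\le2e^{-y}$. The conditional expectation of $\exp\{(1-T^{-1/2})V_l\}$ is therefore at most $2\sqrt T$. Markov's inequality, applied to the first $\lfloor\sqrt{2kT}\rfloor$ blocks, yields

$$P_\theta\big(S(\theta)\ge2\bar vy\big)\le(2\sqrt T)^{\sqrt{2kT}}\exp\{-(1-T^{-1/2})y\}.$$

Take $y=\big(M-(k+1)N\sqrt{2T}\big)g(\theta)^2/(2\bar vR)$, and use $1+\sqrt2(k+1)\le3k$. This gives the bound in statement 3. The bound on the exponent follows because expected regret is at most the largest gap times the error probability.

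**4. Any guarantee constrains the shares.** Suppose a design in $\mathcal A_\beta$ has $\Gamma(\theta)\ge\kappa\Gamma^*(\theta)$ for some $\kappa>0$ and all $\theta\in\Theta$ near $(\theta_0,\dots,\theta_0)$. Statement 4 follows if $\kappa\le1/R$.

For small $\varepsilon>0$, put $\lambda^i=\theta_0-\varepsilon^{2(k-i)+2}$. Treatment 1 is best under $\lambda$, and $P_\lambda(\hat d=1)\to1$. Let $s(\varepsilon)$ be a limit point, as $T\to\infty$, of the expected shares under $\lambda$. Then $s_1(\varepsilon)\ge\beta$.

Fix $j\ge2$ and $z\in[0,\infty)^{j-1}$. Let $\eta=\varepsilon^{2(k-j)+1}$, and define

$$\theta^i=\theta_0-\eta z_i\ \ (i<j),\qquad\theta^j=\theta_0+\eta,\qquad\theta^i=\lambda^i\ \ (i>j).$$

The change-of-measure inequality (Kaufmann et al., 2016, Lemma 1) implies

$$\sum_i\mathbb E_\lambda[m_T^i]\,\mathrm{kl}(\lambda^i,\theta^i)\ge P_\lambda(\hat d=1)\log\frac1{P_\theta(\hat d=1)}-\log2 .$$

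Treatment 1 is suboptimal under $\theta$. Hence $\kappa\Gamma^*(\theta)\le\sum_is_i(\varepsilon)\,\mathrm{kl}(\lambda^i,\theta^i)$.

For $i\le j$ we have $|\lambda^i-\theta_0|\le\varepsilon\eta$, and for $i>j$ we have $\theta_0-\lambda^i\ge\eta/\varepsilon$. Divide by $\eta^2$, and let $\varepsilon\to0$ along a sequence on which $s(\varepsilon)\to s$. The same sequence serves for all $j$ and $z$. Lemma 2, together with (2.1) and (2.2) on intervals shrinking to $\theta_0$, gives

$$s_j+\sum_{i<j}s_iz_i^2\ge\kappa\,g(1+z)^2.\tag{A.11}$$

**5. The constraints force $\kappa\le1/R$.** Let $z^{(j)}$ be a maximizer in (3.1), extended by $z^{(j)}_j=1$. With $e_i=s_i-\kappa w_i$, inequality (A.11) becomes

$$\sum_{i\le j}\big(z_i^{(j)}\big)^2e_i\ge0,\qquad j=2,\dots,k.$$

Define multipliers for $j=k,k-1,\dots,2$ by

$$\omega_j=1-\sum_{l>j}\omega_l\big(z_j^{(l)}\big)^2.$$

They lie in $[0,1]$, by Lemma 3(b) and $\sum_{l\ge3}(l-1)^{-2}<1$. Summing the inequalities with these multipliers gives

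$$\omega_1e_1+e_2+\dots+e_k\ge0,\qquad\omega_1:=\sum_{l\ge2}\omega_l\big(z_1^{(l)}\big)^2 .$$

Since $z_1^{(l)}\le z_2^{(l)}$, we have $0\le\omega_1\le1$. Rearranging,

$$1-\kappa R=\sum_ie_i\ge(1-\omega_1)e_1.$$

If $w_1=1/2$, then $z_1^{(l)}=z_2^{(l)}$ for all $l$. This follows from Lemma 3(b) for $l\ge3$ and from direct calculation for $l=2$. So $\omega_1=1$ and $\kappa R\le1$.

Otherwise $w_1=\beta R$, and $s_1\ge\beta$ gives $e_1\ge\beta(1-\kappa R)$. Then $\big(1-(1-\omega_1)\beta\big)(1-\kappa R)\ge0$, and again $\kappa R\le1$. This proves statement 4.

**6. The minimax value.** As $\theta\to(\theta_0,\dots,\theta_0)$, we have $\Gamma^*(\theta)/g(\theta)^2\to1/(2v(\theta_0))$. Statement 4 therefore bounds the infimum in (4.2) by $\bar v/(v(\theta_0)R)$ for every design in $\mathcal A_\beta$. Letting $v(\theta_0)\to\bar v$ gives the upper bound $1/R$. Rank sampling belongs to $\mathcal A_\beta$ and attains this bound by statement 3. □
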